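# The Price of Restarting in a Countable-armed Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the countable-armed bandit of Kalvit and Zeevi (2023), in which an infinite reservoir holds arms of $K$ unobservable types. All but one of their algorithms are *restart policies*: they query a bounded number of arms, test them, and either keep them or start afresh. We determine the best worst-case regret that this design permits over a horizon $n$, up to constant factors and for every $K$. With at least $K$ arms per test, it is of order $\sqrt n$ for $K=2$, $n^{4/7}$ for $K=3$, $n^{2/3}(\log n)^{1/6}$ for $K=4$, and $n^{1-1/(K-1)}$ for $K\ge5$. With fewer arms it is of order $n/\log n$. We also settle their open question on whether Nested UCB1 has logarithmic regret for $K\ge3$. It does not: its regret is $n\exp\{-(1+o(1))(\log\log n)^2/(2\sigma^2)\}$ whenever the largest variance $\sigma^2$ of an inferior type is positive. Moreover, no other discarding rule can make it logarithmic.

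## 1 Introduction

**Background and motivation.** In the countable-armed bandit (CAB) problem, a decision maker draws arms from a population containing exactly $K$ types with distinct mean rewards. She knows $K$, but not the means or the proportions. Any finite sample of arms may miss the best type, so she must decide both which arm to play and when to give up on the arms she holds.

Kalvit and Zeevi (2023), henceforth KZ, use the following principle: query $K$ arms, keep them if their means appear distinct, and otherwise discard them all and repeat. This yields logarithmic instance-dependent regret for every $K$, and $\tilde O(\sqrt n)$ worst-case regret for $K=2$. They leave two questions open for $K\ge3$. One is the order of the minimax regret. The other is whether Nested UCB1, the best performer in their experiments, has logarithmic regret. They prove only $o(n)$.

**Restart policies.** Their algorithms ALG2, ALG3, ALG4 and ETC-$\infty$ repeat independent copies of one experiment on a bounded consideration set. We ask what can be achieved by *any* policy of this form, with an arbitrary sampling rule and an arbitrary test.

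**Contributions.**

**(i) Complexity of restarting.** We find the minimax regret of restart policies up to constant factors, for every number of types and every size of the consideration set (Theorems 1 and 4). The order $\sqrt n$ is attainable only for $K=2$. For $K\ge3$, logarithmic regret on even one instance forces nearly linear regret on another (Theorem 2).

**(ii) Algorithm design.** The matching policies do not try to certify that $K$ types are present. They keep a consideration set with a probability that depends on its estimated gaps (Algorithm 1).

**(iii) Limits of optimism.** We determine the regret of Nested UCB1, including the constant in the exponent (Theorem 5). It is $n^{1-o(1)}$, so the $o(n)$ bound of KZ admits no polynomial improvement. Every other rule for discarding leaves polynomial regret on some fixed instance (Theorem 3).

**Earlier work on bandits with infinitely many arms.** The infinite-armed problem goes back to Berry et al. (1997). The two-type CAB problem and the nested design are due to Kalvit and Zeevi (2020). That paper and KZ are the closest to ours.

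Bandits with many optimal arms are studied by Chaudhuri and Kalyanakrishnan (2018), Zhu and Nowak (2020), de Heide et al. (2021) and Ji et al. (2026). The subsampling method of this literature gives $\tilde O(\sqrt n)$ regret for fixed proportions: query $\lceil\log^2n\rceil$ arms and run a minimax algorithm on them. Our lower bounds therefore measure the cost of the restart design, and do not hold for unrestricted policies. They also differ from bounds under limited arm memory (Chaudhuri and Kalyanakrishnan, 2020; Maiti et al., 2021), where one arm can be retained while others are replaced.

Policies that forget discarded arms were studied through renewal theory by Herschkorn et al. (1996), for one arm at a time and the average-reward criterion. The idea that such policies are governed by ratios of holding times, and benefit from rare random transitions, appears in Cover and Hellman (1970). Our two-type test is modeled on the random-walk tests of Chandrasekaran and Karp (2014) and Jamieson et al. (2016). The proof of Theorem 5 uses the classical tilting method for moving boundaries (Novikov, 1981).

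**Outline of the paper.** Section 2 describes the model. Section 3 states the lower bounds, and Section 4 treats specific policies. All proofs are in the appendices.

## 2 Problem formulation

An *instance* $\nu=(P_1,\dots,P_K)$ consists of $K\ge2$ laws on $[0,1]$ with means $\mu_1>\dots>\mu_K$. Put $\Delta=\mu_1-\mu_2$ and $\delta=\min_i(\mu_i-\mu_{i+1})$. The reservoir distribution $\boldsymbol\alpha$ is fixed, with $a=\min_i\alpha_i>0$.

A new arm has type $i$ with probability $\alpha_i$, independently of the past, and then yields i.i.d. rewards from $P_i$. Types are never observed. The pseudo-regret $R_n^\pi(\nu)$ is the sum, over $n$ plays, of $\mu_1$ minus the mean of the arm played.

**Definition 1 (Restart policy of width $M$).** An *epoch rule* receives $M$ new arms. It plays among them at least once, and may at some point end the epoch. Its decisions may depend on $n$, $K$, $\boldsymbol\alpha$, fresh randomness, and the history of the current epoch. A *restart policy* runs independent copies of one epoch rule until $n$ plays have been made.

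Apart from their handling of the last incomplete epoch, ALG2, ALG3, ALG4 and ETC-$\infty$ of KZ are restart policies of width $K$. Their ALG1 is not, because it counts epochs. Define
$$V_n(K,M)=\inf_\pi\sup_\nu\mathbb E R_n^\pi(\nu),$$
where the infimum is over restart policies of width $M$.

The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $K,M,\boldsymbol\alpha$, and $n$ is always taken large. We use two finite-armed algorithms for rewards in $[0,1]$.

- UCB1 plays each arm once. At time $t$ it then plays an arm maximizing the empirical mean plus $\sqrt{2\log(t-1)/N}$, where $N$ is the arm's count. Its expected regret is $O(\log n)$ on each instance (Auer et al., 2002).
- MOSS has expected regret at most $49\sqrt{Kn}$ on $K$ arms (Audibert and Bubeck, 2009).

## 3 Lower bounds for restart policies

### 3.1 Achievable performance w.r.t. $K$: The minimax rate

Define
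$$v_n(K,M)=\begin{cases}n/\log n,& M<K,\\ n^{1/2},& M\ge K=2,\\ n^{4/7},& M\ge K=3,\\ n^{2/3}(\log n)^{1/6},& M\ge K=4,\\ n^{1-1/(K-1)},& M\ge K\ge5.\end{cases}$$

**Theorem 1 (Minimax lower bound).** For all $K\ge2$ and $M\ge1$, we have $V_n(K,M)\gtrsim v_n(K,M)$.

**Discussion.** A restart policy can favor good arms only by holding them longer. Suppose it loses $\eta$ per play. Adding a better type at distance $g$ must then multiply the expected holding time by about $g/\eta$. Holding times lie between $1$ and $n$, and types can be added $K-1$ times. This gives $\eta\gtrsim n^{-1/(K-1)}$.

For $K=3$, a statistical obstruction is stronger. A set with two well-separated types can be held for about $n\eta$ plays at most, since a better type might exist. It can therefore afford only about $n\eta^2$ plays of its inferior arms. These plays must also reveal whether the inferior arms belong to two types at distance $r$. The hardest distance is $r\asymp n\eta^3$, and it yields $n^3\eta^7\gtrsim1$. For $K=4$, logarithmically many distances are equally hard, and their costs add.

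**Remark.** The bounds $n^{4/7}$ and $n^{1-1/(K-1)}$ are proved with constants of the form $c_Ka^M$. Their exponents therefore persist for widths $M=o(\log n)$.

### 3.2 Achievable performance of logarithmic policies

For $K=2$, KZ obtain logarithmic instance-dependent regret and $\tilde O(\sqrt n)$ worst-case regret from a single algorithm. For $K\ge3$, no restart policy comes close to both.

**Theorem 2 (Instance-dependent versus worst-case regret).** Let $K\ge3$. For every restart policy $\pi$ of width $M$ and every instance $\nu$, with gaps $\Delta$ and $\delta$,
$$\sup_{\nu'}\mathbb ER_n^\pi(\nu')\ \ge\ \frac{a^M\delta n}{2}\left(\frac{a^M\Delta}{2\,\mathbb ER_n^\pi(\nu)}\right)^{1/(K-2)}.$$

Thus regret $O(\log n)$ on a single instance forces worst-case regret $\Omega(n/(\log n)^{1/(K-2)})$. This covers every retuning of ALG2 that preserves its logarithmic guarantee.

### 3.3 Achievable performance with UCB1 as a subroutine

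**Theorem 3 (No discarding rule makes UCB1 logarithmic).** Fix $K\ge3$, $M\ge1$ and $\gamma<1/2$. There are instances $\nu,\nu'$ and $c>0$, independent of $n$, with the following property. Every restart policy of width $M$ that plays according to UCB1 within epochs satisfies
$$\mathbb ER_n^\pi(\nu)\cdot\mathbb ER_n^\pi(\nu')\ge c\,n^{2\gamma}.$$

**Discussion.** The rule for ending an epoch is arbitrary here. It may be randomized, and may know $n$, $\boldsymbol\alpha$ and both instances. In contrast, ALG3 of KZ belongs to this class and has logarithmic regret when $K=2$.

## 4 Policies and their regret

### 4.1 Randomized retention of consideration sets

Let $M\ge K\ge3$. The other cases have simpler policies, given in Appendix E.4. Set $\varepsilon=v_n(K,M)/n$ and
$$\varphi(t)=\begin{cases}1+n^{1/7}\sqrt t,&K=3,\\ 1+t\sqrt{\log n},&K=4,\\ 1,&K\ge5.\end{cases}$$
For a vector $s=(s_1,\dots,s_{K-1})$ of positive numbers, define
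$$F(s)=\sum_{k=1}^{K-1}\frac{s_1\cdots s_k}{\varepsilon^k}\,\varphi(s_k),\qquad W(s)=\frac{F(s)}n.$$
We write $s+r$ for the result of adding $r$ to every coordinate.

**Algorithm 1 (One epoch).**

1. Query $K$ new arms and declare them active. Draw $U$ uniformly from $[0,1]$.
2. For phases $j=0,\dots,J$, where $J=\lceil\log_2(1/\varepsilon)\rceil$, put $r_j=2^{-j}$ and do the following.
   - (a) Play each active arm $4^j$ times. Sort the empirical means of this phase in decreasing order, and let $\hat d_1,\hat d_2,\dots$ be their consecutive differences. If an arm is inactive, $\hat d_{K-1}$ keeps its previous value.
   - (b) If $W(\hat d+r_j)<U$, end the epoch.
   - (c) If $K=3$ and $\hat d_1\ge\varepsilon nr_j^2$, go to step 3.
   - (d) If all arms are active and $\hat d_{K-1}\ge r_j\log n$, deactivate the lowest-ranked arm.
3. Run MOSS on the $K$ arms until the epoch has lasted $n$ plays.

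**Discussion of Algorithm 1.** A set with gaps $d$ is held for an expected time of order $F(d+\varepsilon)$. The products in $F$ supply the growth in holding times demanded in Section 3.1. The factor $\varphi$ lengthens the holding time of well-separated sets, which pays for examining their inferior arms. Drawing $U$ in advance ensures that the expensive phases are rarely reached.

**Theorem 4 (Matching upper bound).** For all $K\ge2$ and $M\ge1$, there is a restart policy of width $M$, not depending on $\boldsymbol\alpha$, with $\sup_\nu\mathbb ER_n^\pi(\nu)\lesssim v_n(K,M)$. Hence
$$V_n(K,M)\asymp v_n(K,M).$$

### 4.2 Optimism in exploration: The regret of Nested UCB1

An epoch of Nested UCB1 (ALG4 of KZ) queries $K$ arms, draws independent standard Gaussians $Z_{ik}$ for $i<k$, and runs UCB1. Let $X_{i,j}$ be the $j$th reward of arm $i$, and let $m$ be the current smallest count among the arms. Before each play after the first $K$, the epoch ends if some pair satisfies
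$$\Big|Z_{ik}+\sum_{j\le m}(X_{i,j}-X_{k,j})\Big|<g(m),\qquad g(m)=4\sqrt{m\log m}.$$

**Theorem 5 (Regret of Nested UCB1).** Let $K\ge3$, and fix an instance with $\sigma^2:=\max_{i\ge2}\operatorname{Var}(P_i)>0$. Then Nested UCB1 satisfies
$$\mathbb ER_n^\pi=n\exp\left(-(1+o(1))\frac{(\log\log n)^2}{2\sigma^2}\right).$$
If $g$ is replaced by any threshold sequence with $g(m)=o(m)$, the regret is still at least $n^{1-o(1)}$.

**Discussion.** KZ observe that UCB1 samples locally inferior arms only logarithmically often, and describe this as an obstacle to their proof. It is in fact an obstacle to the algorithm. On a set containing all inferior types, one of them twice, the test sees only $\Theta(\log n)$ rewards per arm. The two identical arms look distinct for that long with probability $n^{-o(1)}$, and then the whole horizon is lost. This event is rare at moderate horizons, so the theorem is compatible with favorable simulations.

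## 5 Concluding remarks and open problems

Restarting with a bounded consideration set is minimax optimal for two types and polynomially sub-optimal for three or more. Any extension of the $\tilde O(\sqrt n)$ guarantee of KZ must therefore carry some state between epochs or let the consideration set grow. We have not determined the dependence of $V_n(K,M)$ on $\boldsymbol\alpha$. Nor do we know whether the exponent $1/2$ in Theorem 3 can be raised.

## Supplementary material: Organization

Appendix A reduces regret to a single epoch. Appendices B–F prove Theorems 1–5, in that order.

## Appendix A. Auxiliary results on restart policies

Let $\tau_m$ and $\rho_m$ be the length and pseudo-regret of an epoch truncated after $m$ plays.

**Lemma 1 (Renewal bounds).** Every restart policy satisfies
$$\frac n2\,\frac{\mathbb E\rho_{\lceil n/2\rceil}}{\mathbb E\tau_{\lceil n/2\rceil}}\le\mathbb ER_n\le2n\,\frac{\mathbb E\rho_n}{\mathbb E\tau_n}.$$

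*Proof.* Let $I$ be the first index at which the truncated epoch lengths sum to at least $m$. This is a bounded stopping time, and truncation does not affect the first $I-1$ epochs. The first $I$ truncated epochs have total length in $[m,2m-1]$. By Wald's identity, $m\le\mathbb EI\,\mathbb E\tau_m\le2m$, and their expected total regret is $\mathbb EI\,\mathbb E\rho_m$. For $m=\lceil n/2\rceil$ they lie within the first $n$ plays. For $m=n$ they cover those plays. ∎

In the rest of this appendix and in Appendices B–D, epochs are truncated at $\lceil n/2\rceil$. For an $M$-tuple $x$ of reward laws, let $h(x)=\mathbb E_x\tau$, and let $N_i$ count the plays of arm $i$ in the epoch. For a finite set $T$ of laws, let $\bar\mu(T)$ be its largest mean, and put
$$H(T)=\max_{x\in T^M}h(x)\in[1,n].$$
Finally, put $\eta(\nu)=2\,\mathbb ER_n(\nu)/(a^Mn)$ and $\eta^*=\sup_\nu\eta(\nu)$.

**Lemma 2 (Holding times).** Suppose either that $T$ is the set of laws of $\nu$ and $\eta=\eta(\nu)$, or that $|T|\le K$ and $\eta=\eta^*$. Then for all $x\in T^M$ and nonempty $T'\subseteq T$,
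$$\sum_i\big(\bar\mu(T)-\operatorname{mean}(x_i)\big)\,\mathbb E_xN_i\le\eta H(T),\tag{1}$$
$$\big(\bar\mu(T)-\bar\mu(T')\big)H(T')\le\eta H(T).\tag{2}$$

*Proof.* In the first case, $x$ is drawn with probability at least $a^M$, and $\mathbb E\tau\le H(T)$. So Lemma 1 gives (1).

In the second case, list $T$ with repetitions as $P_1,\dots,P_K$, with nonincreasing means. For $0<t<1$, the laws $(1-t)P_i+t\,\mathrm{Ber}(1-i/K)$ have strictly decreasing means and so form an instance. The joint law of types and history changes by at most $nt$ in total variation. Letting $t\to0$ shows that the regret on $(P_1,\dots,P_K)$ is at most $\sup_\nu\mathbb ER_n(\nu)$. The same argument now gives (1).

To obtain (2), apply (1) to a maximizer of $h$ over $(T')^M$. ∎

## Appendix B. Proof of Theorem 1

Fix a restart policy and write $\eta=\eta^*$. We must show that $\eta\gtrsim v_n(K,M)/n$. All laws in this appendix are Bernoulli, and we identify them with their means.

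### B.1 The cases $M<K$, $K=2$ and $K\ge5$

**$M<K$.** Let $\Phi(t)=\sup_{x\in[0,t]^M}h(x)$, and suppose $t+2\eta\le1$. Given $x\in[0,t]^M$, apply (2) with $T'=\{x_1,\dots,x_M\}$ and $T=T'\cup\{t+2\eta\}$. This gives $\Phi(t+2\eta)\ge2\Phi(t)$. Hence $2^{\lfloor1/(2\eta)\rfloor}\le n$, and $\eta\gtrsim1/\log n$.

**$K=2$.** Let $d=\alpha_2/(4\sqrt n)$. Compare the instance $(1/2+d,1/2)$ with the model in which both types have mean $1/2$. In the latter, type 2 is played $\alpha_2n$ times in expectation. The relative entropy of the latter joint law of types and history with respect to the former is at most $4nd^2$. By Pinsker's inequality, their total variation distance is at most $\alpha_2/2$. The regret on the instance is therefore at least $d\alpha_2n/2\gtrsim\sqrt n$.

**$K\ge5$.** Start from $\{1/K\}$ and add $2/K,\dots,1$ one at a time. By (2), each addition multiplies $H$ by at least $1/(K\eta)$. Thus $\eta\ge n^{-1/(K-1)}/K$. This argument is valid for every $K$.

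### B.2 A comparison lemma

Let $T_0=\{1/4,1/2\}$. For $x\in T_0^M$, call the arms of mean $1/4$ *low*, and let $N$ be their total number of plays in the epoch.

**Lemma 3.** Let $0<r\le1/16$. Obtain $y$ from $x\in T_0^M$ by raising the mean of each low arm by at most $2r$. Then, for an absolute constant $C$,
$$h(y)\le2h(x)+Cn\,\mathbb E_x\min(1,r^4N^2).$$

*Proof.* Let $\Lambda_t$ be the likelihood ratio of $y$ to $x$ after $t$ plays. It is a martingale under $x$. It changes only when a low arm is played, and then by a factor within $8r\le1/2$ of $1$.

Let $A$ be the event that $\Lambda_t>2$ for some $t\le\tau$. At the first such time, $\Lambda_t\le3$. Changing measure gives
$$h(y)\le\mathbb E_y[\tau\mathbf 1_{A^c}]+n\mathbb P_y(A)\le2h(x)+3n\,\mathbb P_x(A).$$

Put $m=\lfloor r^{-2}\rfloor$. Let $\zeta$ be the first time at which $\Lambda_t>2$, or the low arms have been played $m$ times, or the epoch ends. Up to time $\zeta$ there are at most $N\wedge m$ nonzero increments, each of size at most $16r$.

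Burkholder's inequality (Burkholder, 1973) bounds the fourth moment of a martingale started at zero by an absolute constant times the second moment of its sum of squared increments. On $A\cap\{N\le m\}$ we have $\Lambda_\zeta>2$. Therefore
$$\mathbb P_x(A)\le\mathbb P_x(N>m)+\mathbb E_x(\Lambda_\zeta-1)^4\le\mathbb P_x(N>m)+C'r^4\,\mathbb E_x(N\wedge m)^2.$$
Both $\mathbf 1\{N>m\}$ and $r^4(N\wedge m)^2$ are at most $\min(1,r^4N^2)$. ∎

### B.3 The case $K=3$

Adding the mean $1$ to $T_0$ and using (2) gives $H(T_0)\le2n\eta$. Then (1) gives $\mathbb E_xN\le8n\eta^2$ for all $x\in T_0^M$.

Put $r=64n\eta^3$. If $r>1/16$, then $\eta\gtrsim n^{-1/3}$ and we are done. Otherwise let $T_r=\{1/4,\,1/4+r,\,1/2\}$. Two applications of (2) give $H(T_r)\ge r/(8\eta^2)$. By Lemma 3 and the inequality $\min(1,z^2)\le z$,
$$\frac r{8\eta^2}\le4n\eta+8Cn^2\eta^2r^2.$$
The first term on the right equals $r/(16\eta^2)$. Hence $1\lesssim n^2\eta^4r=64n^3\eta^7$, that is, $\eta\gtrsim n^{-3/7}$.

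### B.4 The case $K=4$

Put $b=n\eta^3$. We must show that $b\gtrsim\sqrt{\log n}$, so we may assume $b\le\sqrt{\log n}$.

Adding the means $3/4$ and $1$ to $T_0$ gives $H(T_0)\le16n\eta^2$. Then (1) gives $\mathbb E_xN\le64b$ for all $x\in T_0^M$.

For $r\le1/16$, let $T_r=\{1/4,\,1/4+r,\,1/4+2r,\,1/2\}$. Three applications of (2) give $H(T_r)\ge r^2/(8\eta^3)=nr^2/(8b)$. By Lemma 3,
$$\frac{r^2}{8b}\le32\eta^2+C\sum_{x\in T_0^M}\mathbb E_x\min(1,r^4N^2).$$
So whenever $512b\eta^2\le r^2\le1/256$,
$$\frac1{16b}\le C\sum_{x\in T_0^M}\mathbb E_x\min(r^{-2},r^2N^2).$$
Since $b\eta^2=b^{5/3}n^{-2/3}$, this range contains $\gtrsim\log n$ values $r=2^{-j}$. Splitting the sum at $4^j=N$ shows that $\sum_j\min(4^j,4^{-j}N^2)\le3N$. Summing over the range therefore gives
$$\frac{\log n}b\lesssim\sum_{x\in T_0^M}\mathbb E_xN\lesssim b.\qquad∎$$

## Appendix C. Proof of Theorem 2

Let $T'=\{P_2,\dots,P_K\}$. Applying (2) to $\nu$ gives
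$$\Delta H(T')\le n\eta(\nu)=2a^{-M}\mathbb ER_n(\nu).$$
Now build $T'$ from $\{P_K\}$ by adding its laws in increasing order of mean. Applying (2) with $\eta^*$ at each of the $K-2$ steps gives $H(T')\ge(\delta/\eta^*)^{K-2}$. Combine the two bounds with $\sup_{\nu'}\mathbb ER_n(\nu')=a^Mn\eta^*/2$. ∎

## Appendix D. Proof of Theorem 3

Choose $\xi\in(0,1/2)$ with $1-64M\xi\ge2\gamma$. Let $D_z$ be the point mass at $z$, and put $Q_p=pD_{1/4}+(1-p)D_0$.

- The instance $\nu$ has a set $T$ of laws consisting of $D_{1/2}$ and $K-1$ laws $Q_p$ with distinct $p\in[1/2,1/2+\xi]$.
- The instance $\nu'$ consists of $D_1$, $D_{1/2}$, $Q_{1/2}$, and $K-3$ distinct point masses in $(1/2,1)$.

The first play alone gives $\mathbb ER_n(\nu')\gtrsim1$, so the claim holds if $\eta(\nu)\ge1/4$. Assume $\eta(\nu)<1/4$. By (2),
$$1\le H(T\setminus\{D_{1/2}\})\le4\eta(\nu)H(T)<H(T).$$
Thus a maximizer $y\in T^M$ of $h$ contains $D_{1/2}$, and $h(y)\ge1/(4\eta(\nu))$.

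Obtain $x$ from $y$ by replacing every $Q_p$ with $Q_{1/2}$. The UCB1 index of a $D_{1/2}$ arm is always at least $1/2$. A $Q_p$ arm with more than $32\log n$ plays has index below $1/2$. Each $Q_p$ arm is therefore played at most $32\log n+1$ times on every path.

Each such play multiplies the likelihood ratio of $y$ to $x$ by at most $1+2\xi$. Hence $h(y)\lesssim n^{64M\xi}h(x)$. Finally, (2) for $\nu'$ gives $h(x)\le2n\eta(\nu')$. Altogether, $n^2\eta(\nu)\eta(\nu')\gtrsim n^{1-64M\xi}$. ∎

## Appendix E. Proof of Theorem 4

In E.1–E.3, assume $M\ge K\ge3$ and use Algorithm 1, ignoring any extra arms. Write $L=\log n$.

Consider an epoch whose arms have means $x_1\ge\dots\ge x_K$. Put
$$d_i=x_i-x_{i+1},\qquad s=s(x)=d+\varepsilon,\qquad S=\max_is_i.$$
The following properties are immediate from the definitions. The function $W$ is nondecreasing in each coordinate, and $W(zu)\le z^KW(u)$ for $z\ge1$. Also $W(s)\lesssim1$, and
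$$\varepsilon F(s)\ge S\varphi(S)\ge S.\tag{3}$$

Define the *cost* $\mathcal C$ of the epoch by charging $x_1-x_i+\varepsilon$ for each play of arm $i$.

**Lemma 4.** Uniformly in $x$, we have $\mathbb E_x\tau\gtrsim F(s)$ and $\mathbb E_x\mathcal C\lesssim\varepsilon F(s)$.

### E.1 Proof of Lemma 4: Probabilistic estimates

Generate the rewards of all arms for all phases in advance. Run step 2 with (b) omitted, and let $j^*$ be its last phase. This run is independent of $U$, and the actual epoch follows it until (b) intervenes.

Let $r_jE_j$ be the largest error among the $K$ empirical means of phase $j$. Hoeffding's inequality gives $\mathbb P(E_j>z)\le2Ke^{-2z^2}$. Hence the event
$$G=\{E_j\le L/8\text{ for all }j\le J\}$$
has probability at least $1-n^{-3}$. Its complement contributes at most $2n^{-2}\le\varepsilon F(s)$ to the expected cost.

Sorting does not increase the maximum error, so a freshly estimated gap has error at most $2r_jE_j$. On $G$, this is at most $r_jL/4$. Thus on $G$, step (d) can deactivate only the worst arm, and the frozen estimate is within $d_{K-1}/3$ of $d_{K-1}$. Consequently, on $G$, in every phase $j\le j^*$,
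$$|\hat d_i-d_i|\le\max(2r_jE_j,\ d_i/3).\tag{4}$$
Also on $G$, if all arms are active in phase $j+1$, then $s_{K-1}\le2r_jL$.

When $K=3$, we have $\varepsilon nr_j\ge n^{1/7}/2\ge L$. On $G$, the error in $\hat d_1$ is therefore at most a quarter of the threshold in (c). This gives
$$s_1\le2\varepsilon nr_j^2\ \text{ for }j<j^*,\qquad s_1\ge\tfrac34\varepsilon nr_{j^*}^2\ \text{ if }j^*<J.\tag{5}$$

**Lower bounding the length.** For a large constant $A=A(K)$,
$$\sum_i\ \sum_{j:\,d_i>Ar_j}\mathbb P(2r_jE_j>d_i/3)\le\tfrac14.$$
So with probability at least $1/2$, the event $G$ holds and none of these events occurs. Then (4) gives $\hat d_i+r_j\gtrsim d_i+r_j\gtrsim s_i$ in every phase. (The first inequality is trivial when $d_i\le Ar_j$.) If also $U\le cW(s)$, for a small constant $c$, the epoch lasts $n$ plays. Hence $\mathbb E_x\tau\gtrsim nW(s)=F(s)$.

**Upper bounding the survival probability.** On $G$, (4) gives $\hat d+r_j\le(2+2E_j)(s+r_j)$ coordinatewise. Since $E_j$ has bounded $K$th moment,
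$$\mathbb P(G,\text{ and the epoch passes (b) in phase }j)\lesssim W(s+r_j).\tag{6}$$

**The cost of step 3.** We claim that the probability of $G$ and of reaching step 3 is $\lesssim W(s)$. The contribution of $j^*=J$ is bounded by (6), because $r_J\le\varepsilon$.

The other possibility requires $K=3$. Write $\lambda=n^{-1/7}$, so that $\varepsilon=\lambda^3$ and $\varepsilon n=\lambda^{-4}$. For $u_1,u_2\gtrsim\varepsilon$,
$$W(u_1,u_2)\asymp\lambda^3u_1^{3/2}+\lambda u_1u_2+u_1u_2^{3/2}.\tag{7}$$
Step (c) cannot trigger in phase $0$. By (5), an index $j^*<J$ therefore lies in a deterministic set of $O(1)$ indices with $r_j\asymp\lambda^2\sqrt{s_1}$. For these indices, $r_j\lesssim s_1$ and $W(s_1,r_j)\lesssim\lambda^3s_1^{3/2}$. Hence $W(s+r_j)\lesssim W(s)$, and (6) proves the claim.

Given that it is reached, step 3 has expected cost $\lesssim\sqrt n+\varepsilon n\lesssim\varepsilon n$. Its contribution is thus $\lesssim\varepsilon F(s)$.

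**The cost of step 2.** Phase $0$ costs $\lesssim S$, which is acceptable by (3). On $G$, phase $j+1$ costs $\lesssim c(r_j)$, where
$$c(r)=\frac{s_1+\dots+s_{K-2}+s_{K-1}\mathbf 1\{s_{K-1}\le2rL\}}{r^2}\lesssim\frac S{r^2}.$$
By (6), it remains to prove
$$\sum_rc(r)W(s+r)\lesssim\varepsilon F(s)=\varepsilon nW(s).\tag{8}$$
Here $r$ runs over the values $2^{-j}\in(\varepsilon,1]$. For $K=3$, (5) lets us restrict the sum to $s_1\le2\varepsilon nr^2$.

### E.2 Proof of Lemma 4: The sum (8)

We repeatedly use $s_i+r\le2s_ir/\varepsilon$.

**$K\ge5$.** Here $W(s)\asymp\prod_is_i$ and $\varepsilon n=\varepsilon^{2-K}$. In $\prod_i(s_i+r)$, bound the largest factor by a constant and each other factor by $2s_ir/\varepsilon$. This gives
$$c(r)W(s+r)\lesssim r^{K-4}\varepsilon^{2-K}W(s).$$
Since $\sum_rr^{K-4}\le2$, (8) follows.

**$K=4$.** Put $B=\sqrt L$, so that $\varepsilon n=B\varepsilon^{-2}$. For $u_i\ge\varepsilon$,
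$$W(u)\asymp u_1u_2u_3/B+\varepsilon^2u_1^2+\varepsilon u_1u_2^2+u_1u_2u_3^2.$$
With $u=s+r$, expanding each product gives
$$\begin{aligned}u_1u_2u_3&\lesssim(r/\varepsilon)s_1s_2s_3+Sr^2+r^3,\\ \varepsilon^2u_1^2+\varepsilon u_1u_2^2&\lesssim(r/\varepsilon)W(s)+r^3,\\ u_1u_2u_3^2&\lesssim(r/\varepsilon)W(s)+s_3^2r^2+s_1s_2r^2+r^3.\end{aligned}$$
Moreover, $s_1s_2r^2\le(r/\varepsilon)s_1s_2s_3\le B(r/\varepsilon)W(s)$. Therefore
$$W(s+r)\lesssim B(r/\varepsilon)W(s)+r^3+Sr^2/B+s_3^2r^2.$$

Multiply by $c(r)$ and sum. Up to constants, the first three terms contribute at most $B\varepsilon^{-2}W(s)$, $S$, and $S^2L/B=BS^2$. By (3), each is at most $\varepsilon F(s)$.

At most $O(\log(L/s_3))$ scales satisfy $s_3\le2rL$. So the fourth term contributes
$$\lesssim s_3^2(s_1+s_2)L+s_3^3\log(L/s_3)\lesssim\frac{s_1s_2s_3^2}{\varepsilon^2}+BS^2\lesssim\varepsilon F(s).$$
Here we used $L\le1/\varepsilon$ and $\log L\lesssim B$.

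**$K=3$.** We use (7) and $L\le1/\lambda$, and split the sum into four ranges. The target is $\lambda^{-4}W(s)$.

1. *$r\le\min(s_1,s_2)$.* Here $W(s+r)\lesssim W(s)$ and $c(r)\le s_1/r^2+2L/r$. Both parts of the latter bound form geometric series, and $s_1/r^2\le2\lambda^{-4}$. So $\sum_rc(r)\lesssim\lambda^{-4}+L/\varepsilon\lesssim\lambda^{-4}$.

2. *$s_1<r\le s_2$.* Since $\lambda^3r^{3/2}\le rs_2^{3/2}$, we have $W(s+r)\lesssim(r/s_1)W(s)$. Furthermore,
$$\sum_r\frac{r\,c(r)}{s_1}\le\sum_r\frac1r+\sum_{r\ge s_2/(2L)}\frac{s_2}{rs_1}\lesssim\frac L\varepsilon\le\lambda^{-4}.$$

3. *$s_2<r\le s_1$.* The summand is
$$\lesssim\frac{s_1}{r^2}\left(\lambda^3s_1^{3/2}+\lambda s_1r+s_1r^{3/2}\right).$$
Each term is a negative power of $r$, and $r\gtrsim\lambda^2\sqrt{s_1}$. The sum is therefore $\lesssim\lambda^{-4}\cdot\lambda^3s_1^{3/2}\le\lambda^{-4}W(s)$.

4. *$r>S$.* The summand is $\lesssim S(\lambda^3r^{-1/2}+\lambda+r^{1/2})$. The sum is $\lesssim S$, which is acceptable by (3).

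This proves (8), and with it Lemma 4. ∎

### E.3 Putting everything together

Let $s^*=s(\mu_1,\dots,\mu_K)$. We claim that every $x$ with entries among the $\mu_i$ satisfies
$$\Big(1+\frac{\mu_1-x_1}\varepsilon\Big)F(s(x))\lesssim F(s^*).\tag{9}$$
Consider the $k$th term of $F(s(x))$, and let $x_k=\mu_p$. The inequality $1+u+v\le(1+u)(1+v)$ for $u,v\ge0$ gives
$$\Big(1+\frac{\mu_1-x_1}\varepsilon\Big)\prod_{i<k}\frac{s_i}\varepsilon\le\prod_{i<p}\frac{s_i^*}\varepsilon.$$

If $d_k=0$, the remaining factor is $\varphi(\varepsilon)\le2$, and the right side is at most $F(s^*)$.

If $d_k>0$, then $d_k$ is a sum of consecutive gaps of $\boldsymbol\mu$. Let $l\ge p$ index the largest of them. Then $s_k\varphi(s_k)\le K^2s_l^*\varphi(s_l^*)$. So the $k$th term on the left of (9) is at most $K^2$ times the $l$th term of $F(s^*)$. This proves (9).

The pseudo-regret of an epoch is at most $(1+(\mu_1-x_1)/\varepsilon)\,\mathcal C$. Lemma 4 and (9) therefore give $\mathbb E\rho_n\lesssim\varepsilon F(s^*)$. With probability at least $a^K$ the epoch contains all types, so $\mathbb E\tau_n\gtrsim F(s^*)$. Lemma 1 yields $\mathbb ER_n\lesssim\varepsilon n=v_n(K,M)$.

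### E.4 The remaining cases

**$M<K$.** Use a single arm. Play it $m=\lceil2\log^3n\rceil$ times to obtain an empirical mean $\hat x$. End the epoch after $\lceil mn^{\hat x/2}\rceil$ plays in total.

Except with probability $2n^{-4}$, the estimate is within $1/\log n$ of the true mean $x$, and then the length is $\asymp mn^{x/2}$. Hence
$$\frac{\mathbb E\rho_n}{\mathbb E\tau_n}\lesssim\sup_{z\ge0}zn^{-z/2}+n^{-3}\lesssim\frac1{\log n},$$
and Lemma 1 applies.

**$M\ge K=2$.** Play two arms in turn, labeled in order of query. Let $S_m$ be the sum of the first $m$ increments $X_{1,j}-X_{2,j}+\xi_j$, where the $\xi_j$ are independent uniform signs. The increments lie in $[-2,2]$ and have second moment at least $1$.

Put $b=\sqrt n$, and let $\zeta$ be the exit time of the walk from $(-1,b)$. At a lower exit, end the epoch. At an upper exit, play arm 1 from then on. Note that $S_\zeta\in[-3,b+2]$.

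Suppose the drift is nonpositive. By optional stopping, an upper exit has probability at most $3/b$. The process $(b+2-S_m)^2-m$ is a submartingale up to time $\zeta$, so $\mathbb E\zeta\le(b+5)^2-(b+2)^2\lesssim b$. The epoch, truncated at $n$, thus has expected length $\lesssim\sqrt n$ and expected regret $\lesssim\Delta\sqrt n$.

Suppose the drift is $\Delta$, and let $p$ be the probability of an upper exit. By Hoeffding's lemma, $e^{-\Delta S_m/2}$ is a supermartingale. Hence $p\ge1-e^{-\Delta/2}\ge\Delta/4$. By Wald's identity, the expected regret is at most $\Delta\mathbb E\zeta=\mathbb ES_\zeta\le(b+2)p$.

Altogether, $\mathbb E\rho_n\lesssim p\sqrt n$ and $\mathbb E\tau_n\ge a^2pn$. Lemma 1 completes the proof. ∎

## Appendix F. Proof of Theorem 5

Constants in this appendix may depend on the instance. Put $v=2\sigma^2$, and $b_m=g(m)-g(m-1)$ for $m\ge2$. Since $g$ is increasing and concave, the $b_m$ are positive and nonincreasing. Also $b_m\sim2\sqrt{\log m/m}$, so
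$$\sum_{m\le N}b_m^2\sim2\log^2N,\qquad\sum_mb_m^3<\infty.\tag{10}$$

### F.1 Upper bound

**Survival of two identical arms.** Take two arms of the same inferior type. Their reward differences $Y_m$ are symmetric, are bounded by $1$, and have variance at most $v$. Hence $\log\mathbb Ee^{\theta Y_m}\le v\theta^2/2+O(\theta^3)$ for bounded $\theta\ge0$.

Let $S_m=Z+Y_1+\dots+Y_m$ be their test statistic. Let $q(N)$ be the probability that $|S_m|\ge g(m)$ for all $m\le N$. On this event, $S_m$ has constant sign for $2\le m\le N$, because $g(2)>1$. By symmetry, we may take that sign to be positive at the cost of a factor $2$.

Set $\theta_m=b_m/v$ for $3\le m\le N$, and $\theta_{N+1}=0$. Summation by parts gives, on this event,
$$0\le\sum_{m=3}^N(\theta_m-\theta_{m+1})(S_m-g(m))=\theta_3(S_2-g(2))+\sum_{m=3}^N\theta_m(Y_m-b_m).$$
By the exponential Markov inequality and (10),
$$q(N)\le C\exp\Big(-\sum_{m=3}^N\frac{b_m^2}{2v}\Big)=\exp\Big(-(1+o(1))\frac{\log^2N}v\Big).\tag{11}$$

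**Growth of the smallest count.** After $t$ plays of UCB1, some arm has been played at least $t/K$ times. For large $t$, its index at its last play was at most $2$. So was every other index at that time. Every count is therefore at least $\frac12\log(t/K-1)$.

An epoch lasting more than $\lceil\sqrt n\rceil$ plays has thus passed the test for all $m\le N_0:=\lfloor\frac15\log n\rfloor$. An epoch without an optimal arm contains two arms of the same inferior type. Its expected regret within $n$ plays is at most $\lceil\sqrt n\rceil+nq(N_0)$. An epoch with an optimal arm has expected regret $O(\log n)$ within $n$ plays, by the UCB1 bound.

**The number of epochs.** Suppose all $K$ types are present, and orient each pair with its better arm first. By the strong law, $\inf_m\{\sum_{j\le m}(X_{i,j}-X_{k,j})-g(m)\}$ is almost surely finite for every pair. The Gaussians are independent of the rewards and have unbounded support. Hence an epoch never ends with some probability $p>0$.

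The expected number of epochs is therefore $1/p$. Whether an epoch starts is independent of what happens in it, so
$$\mathbb ER_n\le p^{-1}\big(O(\log n)+\lceil\sqrt n\rceil+nq(N_0)\big).$$
Now (11) gives the upper bound.

### F.2 Lower bound

Condition on the first epoch containing types $2,\dots,K$ and a second arm of an inferior type with variance $\sigma^2$. This has positive probability. Let $Y_m$ be the reward differences of the two identical arms, and put $\psi(\theta)=\log\mathbb Ee^{\theta Y_1}$. As $\theta\to0$, we have $\psi'(\theta)\sim v\theta$ and $\theta\psi'(\theta)-\psi(\theta)\sim v\theta^2/2$.

**Change of measure.** Fix $\kappa>0$, and set $\theta_m=(1+2\kappa)b_m/v$. For an integer $N$, let $\mathbb Q_N$ have density $e^\ell$, where
$$\ell=\sum_{m=2}^N\big(\theta_mY_m-\psi(\theta_m)\big).$$
Under $\mathbb Q_N$ all rewards remain independent. The mean of an $m$th reward moves by at most $\theta_m$, which tends to zero. For $m\le N$, the mean of $Y_m$ is $\psi'(\theta_m)\sim(1+2\kappa)b_m$.

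There is a $k_0$, independent of $N$, such that the following events hold together with $\mathbb Q_N$-probability at least $3/4$.

- (E1) For every arm and every $m\ge k_0$, the average of its first $m$ rewards is within $\delta/3$ of its original mean.
- (E2) For $k_0\le m\le N$, we have $Y_1+\dots+Y_m\ge g(m)$.

For (E1), this follows from Hoeffding's inequality and a union bound. For (E2), the mean of the sum is at least $(1+\kappa)g(m)$ once $k_0$ is large. By the maximal form of Hoeffding's inequality, a failure with $m\in[2^l,2^{l+1})$ has probability at most
$$\exp\big(-\kappa^2g(2^l)^2/2^{l+2}\big)=2^{-4\kappa^2l},$$
which is summable in $l$.

By (10), under $\mathbb Q_N$ the variable $\ell$ has mean $(1+o(1))(1+2\kappa)^2\log^2N/v$ and variance $O(\log^2N)$. By Chebyshev's inequality, it is at most its mean plus $O(\log N)$ with probability at least $3/4$. Changing measure gives
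$$\mathbb P(\text{E1 and E2})\ge\tfrac12\exp\Big(-(1+o(1))(1+2\kappa)^2\frac{\log^2N}v\Big).\tag{12}$$

**The test passes up to count $N$.** Orient each pair of distinct types with its better arm first, and orient the identical pair as in $Y_m$. On (E1) and (E2), every oriented sum of $m\le N$ differences is at least $g(m)-z$, for a constant $z$ independent of $N$. With a fixed positive probability, independently of the rewards, every Gaussian has the corresponding sign and modulus at least $z$. The test then passes for all $m\le N$.

**The smallest count stays logarithmic.** Choose $t_0$ with $2\log(t_0-1)\ge k_0$. On (E1), from time $t_0$ on, a type-2 arm has index at least $\mu_2-\delta/3$. Indeed, either its count is at least $k_0$, or its bonus is at least $1$.

Since $K\ge3$, we have $\mu_K\le\mu_2-\delta$. Up to time $n$, a type-$K$ arm with count above $\max(k_0,18\delta^{-2}\log n)$ has index below $\mu_K+2\delta/3\le\mu_2-\delta/3$. Its count therefore never exceeds
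$$N:=t_0+k_0+\lceil18\delta^{-2}\log n\rceil+1.$$

With this choice of $N$, the events above make the first epoch last the whole horizon, at a regret of at least $\Delta n$. Since $\log N\sim\log\log n$, the lower bound follows from (12) on letting $\kappa\to0$.

### F.3 Arbitrary sublinear thresholds

Let $g(m)=o(m)$. Repeat F.2 with a constant tilt $\theta_m=\theta\in(0,\delta/6)$. Means move by at most $\delta/6$, and $Y_m$ has the fixed positive drift $\psi'(\theta)$. So (E1) and (E2) again hold with $\mathbb Q_N$-probability at least $3/4$, for some $k_0$ independent of $N$.

Now $\ell\le\theta N$, because $\psi\ge0$. The last two steps of F.2 are unchanged, and give
$$\mathbb ER_n\ge c_\theta\,ne^{-\theta N}\ge c'_\theta\,n^{1-18\theta/\delta^2}.$$
Since $\theta$ is arbitrarily small, $\mathbb ER_n\ge n^{1-o(1)}$. ∎
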